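\documentclass{article}

\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lab}{lab}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rd}[1]{\lfloor #1\rceil}

\begin{document}

\title{A Square-Root Threshold for the Fair $k$-median Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fair $k$-median problem asks for a clustering in which each of $l$ groups has a bounded share of every cluster. Without any fairness violation, it can be approximated within $O(\log k)$ in time $n^{O(l)}$ [Wu, Feng and Wang, 2022; Dai, Makarychev and Vakilian, FAccT 2022]. We ask how much of the ratio must be given up to remove $l$ from the exponent, and show that the answer is essentially $\sqrt n$. We give a randomized $O(\sqrt n\log k)$-approximation with no violation that runs in time $f(l)n^{O(1)}$. More generally, the ratio $O(n^{1/2-\epsilon}\log k)$ is attainable in time $f(l)n^{O(1+\epsilon l)}$. Under the Exponential Time Hypothesis, the ratio $n^{1/2-\epsilon}$ requires time $n^{\Omega(\epsilon l)}$, even on a line. Our main tool is a new algorithm for integer programming. It finds a feasible solution of a multiple-choice program with $m$ equations, $N$ binary variables and subdeterminants at most $\Delta$ in time $f(m)(N\Delta)^{O(1)}$, where the exponent does not depend on $m$.
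\end{abstract}

\section{Introduction}

A clustering that only minimizes distances may separate the groups of a population from each other. \citet{CKLV17} proposed to prevent this by constraining the composition of every cluster. \citet{Bercea19} and \citet{Bera19} introduced the model studied here: the clients are divided into $l$ groups, and group $i$ must form a fraction between $\alpha_i$ and $\beta_i$ of each cluster. Both papers gave constant-factor approximations that violate these bounds by a small additive amount.

Algorithms without violation are slower. \citet{BFS21} obtained a constant ratio in time $(kl)^{O(kl)}n^{O(1)}$. \citet{WFW22} and \citet{DMV22} obtained the ratio $O(\log k)$ in time $n^{O(l)}$, by a dynamic program on a tree that records how many clients of each group enter or leave each subtree. The former paper also gave an approximation scheme for doubling metrics, again with $l$ in the exponent. For the different model of pairwise fairness, \citet{BCF24} gave an approximation in time polynomial in $n$ and $l$. \citet{Vak26} improved its ratio to $O(\log k)$ by replacing the $l$ counts with one or two integers, and left open whether the $(\alpha,\beta)$ model has a similarly small summary.

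The table of \citet{WFW22} is large because it is exact, and this suggests a quantitative question. \emph{If we accept a larger ratio but still no violation, how fast does the exponent fall, and at which ratio does it stop depending on $l$?} Rounding the table does not answer this, since one misplaced client can make a solution infeasible. We have not found the question in the literature. We determine the exponent up to a constant factor for every polynomial ratio.

\section{Results and Techniques}

Throughout, $f$ denotes a computable function, and the constants hidden in exponents are absolute.

\begin{theorem}\label{T1}
Given an instance of size $n$ of the fair $k$-median problem in a general metric and a number $1\le\rho\le\sqrt n$, there is a randomized $O(\rho\log k)$-approximation algorithm with no fairness violation and running time $f(l)\,(n/\rho^2)^{2l}\,n^{O(1)}$. In particular, the ratio $O(\sqrt n\log k)$ is attainable in time $f(l)n^{O(1)}$.
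\end{theorem}

\begin{theorem}\label{T2}
Assume the Exponential Time Hypothesis (ETH). There is a constant $c>0$ such that, for every fixed $0<\epsilon\le 1/2$ and every fixed $l\ge 1/(c\epsilon)$, the fair $k$-median problem with $l$ groups has no $n^{1/2-\epsilon}$-approximation algorithm with running time $O(n^{c\epsilon l})$. This holds even on a line with all $\beta_i=1$, and it extends to randomized algorithms under randomized ETH.
\end{theorem}

Thus the optimal exponent for the ratio $n^{1/2-\epsilon}$, where $0<\epsilon<1/2$, is $\Theta(1+\epsilon l)$. The known $O(\log k)$-approximation is the endpoint $\rho=1$ of this trade-off. Most of the work for Theorem~\ref{T1} goes into the following result.

\begin{theorem}\label{T3}
Let $A_1,\ldots,A_q\subseteq\Z^m$ be nonempty sets with $N$ vectors in total, and let $b\in\Z^m$. Suppose that all minors of the $m\times N$ matrix formed by these vectors have absolute value at most $\Delta$, where $\Delta\ge1$. There is a randomized algorithm with running time $f(m)(N\Delta)^{O(1)}$ that, with probability at least $1/2$, finds $x_v\in A_v$ with $\sum_v x_v=b$ whenever such vectors exist.
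\end{theorem}

The standard dynamic program for this problem has $N^{\Theta(m)}$ states. For programs with bounded variables and entries at most $a$ in absolute value, the proximity method of \citet{EW20} takes time $(ma)^{O(m^2)}N^{O(1)}$. By Hadamard's inequality, Theorem~\ref{T3} gives $f(m)a^{O(m)}N^{O(1)}$ for the feasibility of such programs with binary variables. Our $f$ is very large, so this says nothing about small entries and growing $m$, the regime studied by \citet{RW25}.

For Theorem~\ref{T1} we split a tree embedding into three ranges of distances. At the bottom, all clients of a subtree can be merged. At the top, only about $n/\rho^2$ clients move, so exact counts are affordable. The middle range spans a factor of at most $\rho$, and we treat it as a uniform metric. There, feasibility depends only on the cluster sizes, through $2^l$ inequalities. Up to bounded rounding errors, all these inequalities are multiples of a single one. Hence their minors are small, and Theorem~\ref{T3} applies.

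For Theorem~\ref{T3} we first make the solution unique. We then show that uniqueness forces a linear functional to be almost integral on almost all vectors used by any fractional solution. Rounding this functional gives a new equation, and it decreases a volume potential once the few exceptional vectors are discarded. After $O(m)$ rounds a single choice remains, which differs from the solution in few places. We cannot afford to guess the contribution of the exceptional vectors in every round. We guess it only up to a Macbeath region, which makes the numbers of guesses telescope.

Several ingredients are borrowed. The reduction to trees and the table of counts are those of \citet{WFW22} and \citet{DMV22}. Minimizing a lower bound first and repairing the assignment afterwards is also the approach of \citet{Vak26}. Branching on a flat direction goes back to \citet{Len83}. The Fourier estimate follows the method of \citet{Hal77}. Passing to a lattice in which most of a set generates all nearby points is in the spirit of the structure theory of subset sums \citep{SV06,CFP23}. The regions and their overlap property are due to \citet{Mac52} and \citet{ELR70}.

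\section{Preliminaries}

For $x\in\Z^l$ and $I\subseteq[l]=\{1,\ldots,l\}$, let $x(I)=\sum_{i\in I}x_i$ and $|x|=x([l])$.

\begin{definition}[the fair $k$-median problem]
An instance consists of clients $\mathcal C$ and facilities $\mathcal F$ in a metric space, a partition of $\mathcal C$ into $l$ groups, an integer $k\ge2$, and rational numbers $0\le\alpha_i\le\beta_i\le1$. A vector $x\in\Z_{\ge0}^l$ is \emph{fair} if $\alpha_i|x|\le x_i\le\beta_i|x|$ for all $i$. The task is to open at most $k$ facilities and assign the clients to them so that the vector of group counts at every facility is fair and the total distance is minimized.
\end{definition}

Several clients may share a location. We put $n=|\mathcal C|+|\mathcal F|$ and assume that the input has length polynomial in $n$. Sums of fair vectors are fair. Therefore an instance is feasible exactly when the whole population is fair, which we assume.

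\begin{definition}[systems and selections]
A \emph{system} is a list of nonempty finite sets $A_1,\ldots,A_q$ of integer vectors. Their elements are called \emph{options}, and options in different sets are regarded as different. A \emph{selection} takes one option $x_v$ from each $A_v$, and its \emph{sum} is $\sum_vx_v$. A \emph{fractional selection} $y$ gives the options nonnegative weights $y_a$ that add up to $1$ in each set, and its sum is $\sum_ay_aa$.
\end{definition}

For a real $t$, let $\rd t$ be a nearest integer and let $\|t\|=|t-\rd t|$. A \emph{functional} is a real linear function. The notation $O_m(\cdot)$ hides factors that depend only on $m$. We use two classical results.

\begin{lemma}[isolation; \citealp{MVV87}]\label{iso}
If the elements of an $N$-element set receive independent uniform weights from $[2N]$, then any fixed nonempty family of subsets has a unique member of minimum weight with probability at least $1/2$.
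\end{lemma}

\begin{lemma}[Khinchine's flatness theorem; see \citealp{KL88}]\label{flat}
If a convex body in a space of dimension $r\ge1$ contains no point of a full-rank lattice, then some nonzero functional that is integral on the lattice varies by $O_r(1)$ on the body.
\end{lemma}

\section{An Algorithm for Selections with Small Subdeterminants}

In this section we prove Theorem~\ref{T3}. Append the random weight of Lemma~\ref{iso} to every option as a new coordinate, and try all of the at most $2N^2$ values of its sum. This adds one to $m$ and multiplies $\Delta$ by $O_m(N)$. So we may assume that \emph{exactly one selection $x^*$ has sum $b$}.

Let $U=\max\{N,2^m\Delta,U_0\}$ and set
\[
h=\lceil U^{1/m}\rceil,\qquad \delta=h^{-3},\qquad H=h^{16}.
\]
Here $U_0$ depends only on $m$, and is so large that $h$ exceeds each quantity of the form $O_m(\log U)$ that appears below. Since $h^m\le 2^mU$, it suffices to achieve running time $h^{O(m)}$.

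\subsection{Lifts and Their Potential}

Let $D$ be a finite set of integer vectors of rank $r$, and let $\Lambda(D)$ be the lattice it generates. Let $\vol(D)$ be the largest index in $\Lambda(D)$ of a lattice generated by $r$ independent vectors of $D$. The \emph{potential} of $D$ is
\[
\Psi(D)=h^r\vol(D).
\]
It is unchanged by linear maps that are injective on the span of $D$. All sets below satisfy $\Psi(D)\le h^{2m}$, and hence $r\le 2m$. They also satisfy $|D|\le U^2$.

For a functional $\zeta$ on the span of $D$, write $|\zeta|_D=\max_{g\in D}|\zeta g|$. Call $\zeta$ \emph{integral} if it is integral on $\Lambda(D)$. The functionals modulo the integral ones form the \emph{torus} of $D$, which carries the uniform probability measure.

\begin{lemma}\label{basic}
Suppose that $\Psi(D)\le h^{2m}$.
\begin{enumerate}
\item If $D'\subseteq D$, then $\vol(D')\le\vol(D)$.
\item In time $h^{O(m)}$ we can compute a number $\tilde\Psi(D)$ between $\Psi(D)/(2m)!$ and $\Psi(D)$. In the same time we can compute a \emph{net} of functionals such that every $\zeta$, after adding an integral functional, satisfies $|\zeta-\zeta_0|_D\le\delta/8$ for some $\zeta_0$ in the net.
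\item For $t\ge1$, the set $t\conv(D)$ contains at most $(2t+1)^r\vol(D)$ points of $\Lambda(D)$. They can be listed in time $(th)^{O(m)}$.
\item The functionals with $|\zeta|_D\le1/(100U)$ have measure at least $2^{-h/2}$ in the torus.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), extend a maximal independent subset $G'$ of $D'$ to a maximal independent subset $G$ of $D$. Then $\Lambda(D')/\Lambda(G')$ embeds in $\Lambda(D)/\Lambda(G)$.

Next, take a maximal independent subset $G$ of $D$, and exchange one vector at a time while this increases its index $\iota$. There are at most $\vol(D)$ exchanges. At the end, Cramer's rule shows that every vector of $D$ has coefficients in $[-1,1]$ in the basis $G$. Hence $\vol(D)\le r!\,\iota$, and we put $\tilde\Psi(D)=h^r\iota$. For the net, take the functionals whose values on $G$ lie in $h^{-4}\Z$. They form $\iota h^{4r}$ classes modulo integral functionals, and each class has a representative with values in $[0,\iota)$ on $G$. This proves (2).

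Each of the $\iota$ cosets of $\Lambda(G)$ has at most $(2t+1)^r$ points with coefficients in $[-t,t]$, which proves (3). The functionals with $|\zeta|_G\le1/(100rU)$ map injectively to the torus and have measure $(50rU)^{-r}/\iota\ge2^{-h/2}$, which proves (4).
\end{proof}

The \emph{lift} of $D$ by $\zeta$ is
\[
D_\zeta=\{(g,\rd{\zeta g}) : g\in D,\ \|\zeta g\|\le\delta\}.
\]
Call $\zeta$ \emph{reducing} if $\Psi(D_\zeta)\le\Psi(D)/h$. Adding an integral functional to $\zeta$ does not change $\Psi(D_\zeta)$.

\begin{lemma}\label{pot}
We always have $\Psi(D_\zeta)\le\Psi(D)$. Suppose that $\Psi(D_\zeta)>\Psi(D)/t$, where $2\le t\le h$. Then $D_0=\{g\in D:\|\zeta g\|\le\delta\}$ has rank $r$, and there is a functional $\zeta'$ with $\zeta'g=\rd{\zeta g}$ on $D_0$ and $|\zeta-\zeta'|_D\le rt\delta$. If $t=2$, then $\zeta'$ is integral.
\end{lemma}

\begin{proof}
Let $r_0$ be the rank of $D_0$. Suppose first that $D_\zeta$ has rank $r_0+1$. Write $r_0+1$ of its vectors in a basis of $\Lambda(D_0)\times\Z$. Their determinant does not change if the last coordinate is replaced by $\rd{\zeta g}-\zeta g$, so its absolute value is at most $(r_0+1)\delta\vol(D_0)$. Thus $\Psi(D_\zeta)\le h(r+1)\delta\Psi(D)\le\Psi(D)/h$.

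Otherwise $\rd{\zeta g}$ agrees on $D_0$ with a functional $\zeta'$, and $\Psi(D_\zeta)=\Psi(D_0)\le\Psi(D)$. If this value exceeds $\Psi(D)/t$, then $r_0=r$ and $\vol(D_0)>\vol(D)/t$. So $D_0$ contains a basis whose index in $\Lambda(D)$ is
\[
\vol(D_0)\,[\Lambda(D):\Lambda(D_0)]\in(\vol(D)/t,\ \vol(D)].
\]
By Cramer's rule, vectors of $D$ have coefficients in $[-t,t]$ in this basis, and so $|\zeta-\zeta'|_D\le rt\delta$. For $t=2$ we also get $\Lambda(D_0)=\Lambda(D)$, so $\zeta'$ is integral.
\end{proof}

The next lemma is where uniqueness is used.

\begin{lemma}\label{key}
Let $D$ have rank $r\ge1$ and $\Psi(D)\le h^{2m}$. Consider a system with at most $U$ options whose sets satisfy $0\in A_v\subseteq D$. Suppose that only the all-zero selection has sum $0$. Then there is a reducing $\zeta$ such that $\sum_ay_a\|\zeta a\|\le2h^{12}$ for every fractional selection $y$ with sum $0$.
\end{lemma}

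\begin{proof}
Let $K$ be the set of fractional selections with sum $0$. The function $\mathcal E_y(\zeta)=\sum_ay_a\|\zeta a\|$ is even and subadditive on the torus.

\emph{Step 1: one fractional selection suffices.} Start with $j=0$. Given $y_1,\ldots,y_j\in K$, look for $\zeta_j$ and $y_{j+1}\in K$ such that $\mathcal E_{y_i}(\zeta_j)\le h^{11}$ for all $i\le j$ and $\mathcal E_{y_{j+1}}(\zeta_j)>2h^{12}$. Continue as long as they exist. Put
\[
T_j=\{\zeta:\mathcal E_{y_i}(\zeta)\le(h-j)h^{11}\text{ for all }i\le j\}.
\]
The sets $T_{j+1}$ and $T_{j+1}+\zeta_j$ are disjoint subsets of $T_j$, so $T_j$ has measure at most $2^{-j}$. By Lemma~\ref{basic}(4), the process stops at some $j\le h/2$. Let $y\in K$ be the average of $y_1,\ldots,y_j$ and $h-j$ copies of the zero selection. By the stopping condition, it is enough to find a reducing $\zeta$ with $\mathcal E_y(\zeta)\le h^{10}$. From now on, weights refer to this $y$.

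\emph{Step 2: real directions.} Every functional $c$ with $|c|_D=1/4$ is reducing. Otherwise Lemma~\ref{pot} with $t=h$ would give $\zeta'=0$ and $1/4\le rh\delta$. We may therefore assume that
\begin{equation}\label{fat}
\sum_ay_a|ca|\ge4h^{10}|c|_D\qquad\text{for every functional }c.
\end{equation}

\emph{Step 3: repeated lifting.} Let $S$ be the set of nonzero options. Give each $a\in S$ the vector $\hat a=a$, and let $\hat D=\{\hat a:a\in S\}$. Suppose that some functional $\eta$ has $\Psi(\hat D_\eta)\le\Psi(\hat D)/2$, and that the options with $\|\eta\hat a\|>\delta$ have total weight at most $h^8$. Then delete these options from $S$ and append $\rd{\eta\hat a}$ to every remaining $\hat a$. Repeat this as long as possible. There are at most $\log_2 h^{2m}\le h$ steps, so the deleted weight is at most $h^9$. By \eqref{fat}, the remaining weight is at least $3h^{10}$.

Let $\hat\Lambda=\Lambda(\hat D)$ at the end, and let $\pi$ be the projection with $\pi\hat a=a$. Lemma~\ref{pot} with $t=2$ gives the following property.
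\begin{itemize}
\item[(P1)] If the options with $\|\eta\hat a\|>\delta$ have weight at most $h^8$, then $\eta$ differs by an integral functional from some $c$ with $|c|_{\hat D}\le4m\delta$.
\end{itemize}
A functional with $|\eta|_{\hat D}=1/4$ cannot satisfy this conclusion. Scaling therefore gives a second property.
\begin{itemize}
\item[(P2)] A nonzero functional on the span of $\hat D$ is nonzero on options of total weight more than $h^8$.
\end{itemize}

\emph{Step 4: a lattice-free set.} We claim that there is no $z\in\mathbb R^S$ with $y_a/4\le z_a\le y_a/2$ for which $p=\sum_{a\in S}z_a\hat a$ lies in $\hat\Lambda\cap\ker\pi$.

Suppose that there is. Independently in every set, choose each $a\in S$ with probability $z_a$, and choose $0$ with the remaining probability, which is at least $1/2$. Let $X$ be the sum of the chosen vectors $\hat a$. Write $\mathrm e(t)=e^{2\pi it}$. Fourier inversion on the torus of $\hat D$ gives
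\[
\Pr[X=p]=\int\mathrm e(-\eta p)\prod_v\phi_v(\eta)\,d\eta,\qquad
\phi_v(\eta)=1+\sum_{a\in A_v\cap S}z_a\big(\mathrm e(\eta\hat a)-1\big).
\]
Let $Q_v=\sum_{a\in A_v\cap S}z_a\|\eta\hat a\|^2$ and $Q=\sum_vQ_v$. Since $0$ has probability at least $1/2$ and $1-\cos2\pi t\ge8\|t\|^2$, we have $|\phi_v|^2\le1-8Q_v$. So the integrand has modulus at most $e^{-4h}$ wherever $Q>h$.

Now let $Q\le h$. The options with $\|\eta\hat a\|>\delta$ then have weight at most $4h^7$. By (P1) we may take the representative $\eta$ with $|\eta|_{\hat D}\le\gamma:=4m\delta$. Taylor expansion gives
\[
\operatorname{Re}\phi_v=1-O(Q_v),\qquad
\operatorname{Im}\phi_v=2\pi\sum_{a\in A_v\cap S}z_a\,\eta\hat a+O(\gamma Q_v).
\]
Also $|\operatorname{Im}\phi_v|=O(\gamma)$, and $(\operatorname{Im}\phi_v)^2=O(Q_v)$ by Cauchy--Schwarz. Hence $\arg\phi_v=\operatorname{Im}\phi_v+O(\gamma Q_v)$. The linear terms add up to $2\pi\eta p$, so the integrand has argument $O(\gamma h)=O(m/h^2)$. Its real part is therefore nonnegative.

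Finally, if $|\eta|_{\hat D}\le1/(100U)$, then $|\eta(X-p)|\le1/50$ always, and the real part of the integrand is at least $1/2$. By Lemma~\ref{basic}(4),
\[
\Pr[X=p]\ge2^{-h/2-1}-e^{-4h}>e^{-h}.
\]
The zero selection has probability at most $\exp(-\sum_a z_a)\le e^{-h}$. So some other selection has $X=p$, and its sum is $\pi p=0$. This contradicts the hypothesis and proves the claim.

\emph{Step 5: a flat direction.} Let $Y=\{\sum_{a\in S}t_ay_a\hat a:|t_a|\le1\}$ and $p_0=\sum_{a\in S}y_a\hat a$. By (P2), $Y$ has full dimension in the span of $\hat D$. Let $W$ be the kernel of $\pi$ in this span. Step 4 says that $(3p_0+Y)/8$ contains no point of $\hat\Lambda\cap W$.

Since $y$ has sum $0$, every functional $c$ satisfies $|c\pi p_0|\le h^9|c|_D$. By \eqref{fat}, the maximum of $c$ on $\pi Y$ is at least $6h^9|c|_D$. Hence $-3\pi p_0\in\pi Y/2$, and there is $u\in Y/2$ with $3p_0+u\in W$. The set
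\[
(3p_0+u)/8+(Y\cap W)/16\ \subseteq\ W
\]
thus contains no point of $\hat\Lambda$. In particular $W\ne\{0\}$. By Lemma~\ref{flat}, some nonzero functional on $W$ is integral on $\hat\Lambda\cap W$ and is $O_m(1)$ on $Y\cap W$.

We extend this functional in two ways. Since $\hat\Lambda\cap W$ is a direct summand of $\hat\Lambda$, it has an integral extension $w$. By the Hahn--Banach theorem, it has an extension $c$ that is $O_m(1)$ on $Y$, which means $\sum_{a\in S}y_a|c\hat a|=O_m(1)$. The difference $w-c$ vanishes on $W$, so $w-c=\zeta\pi$ for some $\zeta$. Then $\|\zeta a\|\le|c\hat a|$ on $S$, and $\mathcal E_y(\zeta)\le O_m(1)+h^9\le h^{10}$.

It remains to show that $\zeta$ is reducing. If it is not, let $\zeta'$ be given by Lemma~\ref{pot}. Every $a\in S$ with $|c\hat a|\le\delta$ has $\zeta'a=\rd{\zeta a}=w\hat a$. So $w-\zeta'\pi$ vanishes except on options of weight $O_m(h^3)$. This functional is nonzero on $W$, contradicting (P2).
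\end{proof}

\subsection{Macbeath Regions}

For a system, put
\[
D=\bigcup_v(A_v-A_v),\qquad C=\conv(D),\qquad Z=\sum_v\conv(A_v).
\]
The rank $r$ and the potential of the system are those of $D$. Its \emph{lattice points} are the points of the coset of $\Lambda(D)$ that contains the sums of the selections. For the input system, the minors of $D$ are at most $2^m\Delta\le h^m$, so its potential is at most $h^{2m}$.

For $p\in Z$, let $K(p)$ be the polytope of fractional selections with sum $p$. Define the symmetric convex sets
\[
M(p)=\{u:p+u\in Z,\ p-u\in Z\},\qquad R(p)=M(p)\cap HC.
\]

\begin{lemma}\label{mac}
Let $p,p'\in Z$.
\begin{enumerate}
\item If $p'\in p+tM(p)$ with $t>0$, then there is a fractional selection $y''$ such that $(y+ty'')/(1+t)\in K(p)$ for all $y\in K(p')$. Moreover, $M(p')\subseteq(1+t)M(p)$.
\item If $p+R(p)/5$ meets $p'+R(p')/5$, then $p'-p$ lies in both $R(p)/2$ and $R(p')/2$.
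\item Let $y^0$ be a vertex of $K(p)$, let $x^0_v$ be a heaviest option of $A_v$ in $y^0$, and write $\bar a=a-x^0_v$ for $a\in A_v$. Then each $x^0_v$ has weight at least $1/(r+1)$ in $y^0$. Every $y\in K(p)$ satisfies $\sum_at_ay_a\bar a\in(r+2)M(p)$ whenever all $|t_a|\le1$, and it puts weight at most $r(r+2)H$ on the options with $\bar a\notin M(p)/H$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), take $y''$ with sum $p''=p-(p'-p)/t\in Z$. If $u\in M(p')$, then $p\pm u/(1+t)=(p'\pm u+tp'')/(1+t)\in Z$.

For (2), let $p+u=p'+u'$ with $u\in R(p)/5$ and $u'\in R(p')/5$. The points $p+u\pm4u'$ and $p-5u$ lie in $Z$. Combining them with weights $5/6$ and $1/6$ gives $p\pm\frac{10}3u'\in Z$. Thus $p'-p=u-u'\in(\frac15+\frac3{10})M(p)$. Also $p'-p\in\frac25HC$. The other inclusion is symmetric.

For (3), a vertex has at most $q+r$ nonzero weights, so it has at most $r+1$ in each set. Start from $(y+(r+1)y^0)/(r+2)\in K(p)$, and move weight $\pm t_ay_a/(r+2)$ from $x^0_v$ to each other option $a\in A_v$. All weights stay nonnegative, which proves the inclusion. Now consider the norm with unit ball $M(p)$ on the span of $M(p)$. By Auerbach's lemma, it is at most the sum of the absolute values of at most $r$ functionals of norm $1$. For each of these functionals $c$, choosing the signs $t_a$ gives $\sum_a y_a|c\bar a|\le r+2$. So the weighted sum of the norms of the vectors $\bar a$ is at most $r(r+2)$, and the last claim follows.
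\end{proof}

We will lose track of $x^*$ on a few unknown sets. The following lemma fills in those sets so that they give the other sets little additional freedom.

\begin{lemma}\label{fill}
Let $r\ge1$ and $E\subseteq[q]$, and fix options $x_v$ for $v\notin E$, with sum $p_1$. They can be completed to a selection whose sum $p$ has the following property. For every $y\in K(p)$, there is a fractional selection $y'$ of the sets outside $E$, with sum $p_1$, such that $y_a\le(r+1)y'_a$ on those sets.
\end{lemma}

\begin{proof}
Let $Z_1=\sum_{v\notin E}\conv(A_v)$. Let $p_1+P$ be the face of $Z_1$ that has $p_1$ in its relative interior, and let $c_1$ be a functional that is maximized over $Z_1$ exactly on this face. Let $P^\circ$ be the polar of $P$ within its span, and let $c_2$ be the centroid of $P^\circ$, extended to a functional on the whole space.

The centroid of a convex body of dimension at most $r$ satisfies $c_2-(c-c_2)/r\in P^\circ$ for all $c\in P^\circ$. Thus every $u\in P$ with $c_2u\ge0$ has $-cu\le r$ for all $c\in P^\circ$, which means that $-u/r\in P$.

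For $v\in E$, choose $x_v$ to maximize $(c_1,c_2)$ lexicographically. Let $y\in K(p)$, and let $p_1+u$ be the sum of its part outside $E$. The choice of the $x_v$ makes $(c_1u,c_2u)$ lexicographically nonnegative. Since $c_1u\le0$, we get $u\in P$ and $c_2u\ge0$. So some fractional selection outside $E$ has sum $p_1-u/r$. Combine it with the part of $y$ outside $E$, with weights $r/(r+1)$ and $1/(r+1)$.
\end{proof}

\subsection{Algorithm for Finding the Selection}

\subsubsection{Search States}

The algorithm builds a search tree. A node consists of a system and a set $B$ of lattice points in $Z$, called \emph{targets}. The root is the input system with $B=\{b\}$. A child is obtained by discarding some options and appending one coordinate to the others, so every option can be identified with an input option.

Set $\kappa_0=0$, $\kappa_{j+1}=3\kappa_j+15m^2$, $\kappa=\kappa_{6m}$ and $\lambda=2\kappa+1$. These numbers depend only on $m$. A node at depth $j$ is \emph{good} if there is a set $E\subseteq[q]$ with $|E|\le\kappa_jH$ such that:
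\begin{enumerate}
\item the option $x^*_v$ is still present for every $v\notin E$;
\item every selection of the node that agrees with $x^*$ outside $E$ has its sum in $B$.
\end{enumerate}
The root is good. The algorithm does not need to know $E$ or which nodes are good.

\subsubsection{Computing the Children}

At a node of depth $j$ and positive rank, choose a maximal subset $B_0\subseteq B$ for which the regions $p+R(p)/5$ are disjoint. Each $\tilde p\in B_0$ produces at most one child, as follows.

Compute $x^0$ and the vectors $\bar a$ for $\tilde p$ as in Lemma~\ref{mac}(3). For each $\zeta_0$ in the net of $D$, put $w(a)=\rd{\zeta_0\bar a}$ and form the sets
\[
A'_v=\{(a,w(a)):a\in A_v,\ \|\zeta_0\bar a\|\le\delta/4,\ \bar a\in M(\tilde p)/H\}.
\]
They are nonempty, because $x_v^0$ is kept. Primes will refer to this new system. Accept $\zeta_0$ if it passes three tests:
\begin{itemize}
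\item[(T1)] every $y\in K(\tilde p)$ puts weight at most $(\kappa_j+1)H$ on the options with $\|\zeta_0\bar a\|>\delta/4$;
\item[(T2)] the value $\sum_ay_aw(a)$ varies by at most $2(\kappa_j+1)H$ over $y\in K(\tilde p)$;
\item[(T3)] $\tilde\Psi(D')\le\tilde\Psi(D)/\sqrt h$.
\end{itemize}
The first two tests are linear programs. The third can be evaluated by Lemma~\ref{basic}(2), since $D'\subseteq D_{\zeta_0}$. If some $\zeta_0$ is accepted, create one child from the first such functional. Its target set $B'$ consists of its lattice points in $Z'$ whose projections lie in $\tilde p+\lambda R(\tilde p)$.

By (T3), the potential decreases by a factor of at least $h^{1/3}$ from parent to child. Hence the depth of the tree is at most $6m$.

\begin{lemma}\label{good}
A good node of positive rank has a good child.
\end{lemma}

\begin{proof}
Let $E$ show that the node is good. Use Lemma~\ref{fill} to complete the options $x^*_v$, $v\notin E$, to a selection $x$. Its sum $p$ lies in $B$. By the maximality of $B_0$ and Lemma~\ref{mac}(2), some $\tilde p\in B_0$ has $p-\tilde p$ in both $R(p)/2$ and $R(\tilde p)/2$.

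\emph{Some functional is accepted for $\tilde p$.} The sets $A_v-x_v$ with $v\notin E$ satisfy the hypothesis of Lemma~\ref{key}. Indeed, a nonzero selection with sum $0$, combined with the options of $x^*$ on $E$, would give a second solution of the input. Let $\zeta$ be the reducing functional given by that lemma. Lemmas~\ref{fill} and~\ref{mac}(1) give
\[
\sum_{v\notin E}\sum_{a\in A_v}y_a\|\zeta(a-x_v)\|\le3(r+1)h^{12}\qquad\text{for all }y\in K(\tilde p).
\]
Applied to $y^0$, this gives $\sum_{v\notin E}\|\zeta(x_v^0-x_v)\|\le3(r+1)^2h^{12}$. By the triangle inequality,
\begin{equation}\label{thin}
\sum_{v\notin E}\sum_{a\in A_v}y_a\|\zeta\bar a\|=O_m(h^{12})\qquad\text{for all }y\in K(\tilde p).
\end{equation}
After adding an integral functional to $\zeta$, take $\zeta_0$ in the net with $|\zeta-\zeta_0|_D\le\delta/8$. We check the three tests.

If $\|\zeta_0\bar a\|>\delta/4$, then $\|\zeta\bar a\|>\delta/8$. By \eqref{thin}, such options have weight at most $|E|+O_m(h^{15})$, which gives (T1).

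Next, $|w(a)-\zeta\bar a|\le2\|\zeta\bar a\|$. This is because the two roundings agree when $\|\zeta\bar a\|\le1/3$, and the left side never exceeds $2/3$. The value $\sum_ay_a\zeta\bar a$ is constant on $K(\tilde p)$. So the variation in (T2) is at most $2|E|+O_m(h^{12})$, as required.

Finally, $D'\subseteq D_\zeta$, so $\Psi(D')\le\Psi(D)/h$, which gives (T3).

\emph{Every accepted functional gives a good child.} By Lemma~\ref{mac}(1), the indicator vector of $x$ is at most $\frac32y$ for some $y\in K(\tilde p)$. Let $E'$ consist of $E$ and all $v$ for which $x_v$ is discarded. By (T1) and Lemma~\ref{mac}(3),
\[
|E'|\le\kappa_jH+\tfrac32(\kappa_j+1)H+\tfrac32r(r+2)H\le\kappa_{j+1}H.
\]
Let $x'$ be the projection of a selection of the child that agrees with $x^*$ outside $E'$. Its sum is
\[
p+\sum_{v\in E'}(x'_v-x^0_v)-\sum_{v\in E'}(x_v-x^0_v).
\]
Each term of the first sum lies in $R(\tilde p)/H$, so that sum lies in $\kappa R(\tilde p)$. The second sum lies in $\kappa HC$, and it lies in $\frac32(r+2)M(\tilde p)$ by Lemma~\ref{mac}(3). So it also lies in $\kappa R(\tilde p)$. Thus the sum of $x'$ lies in $\tilde p+\lambda R(\tilde p)$, and the child is good.
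\end{proof}

\subsubsection{Analysis and Running Time}

\begin{proof}[Proof of Theorem~\ref{T3}]
A node of rank $0$ has a single selection. By Lemma~\ref{good}, one of these selections differs from $x^*$ in at most $\kappa H$ sets. For each of them, we search all input selections within this distance by dynamic programming over $v=1,\ldots,q$. A state records the number of changes so far and the resulting change of the sum. By Lemma~\ref{basic}(3), there are $h^{O(m)}$ states. So the algorithm finds $x^*$.

It remains to bound the size of the tree. Define the \emph{load} of a node as the number of its lattice points in $\bigcup_{p\in B}(p+R(p))$. This is at least $|B|$, and hence at least the number of children. The load of the root is $h^{O(m)}$.

Consider the child produced by $\tilde p$, and write $R=R(\tilde p)$. For $p'\in B'$, Lemma~\ref{mac}(1) shows that $R'(p')$ projects into $(\lambda+1)R$. So all points counted in the load of the child lie in $Z'$ and project to lattice points of $\tilde p+(2\lambda+1)R$. By Lemma~\ref{mac}(1) and (T2), the last coordinates of two such points with the same projection differ by at most $(2\lambda+2)\cdot2(\kappa+1)H=O_m(H)$.

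The set $(2\lambda+1)R$ can be covered by $O_m(1)$ translates of $R/10$. Each translate contains at most $|\Lambda(D)\cap R/5|$ lattice points, as we see by taking differences. So the load of the child is $O_m(H)\,|\Lambda(D)\cap R/5|$. Since the regions $\tilde p+R(\tilde p)/5$ are disjoint, the total load of the children is at most $O_m(H)$ times the load of their parent.

The depth is at most $6m$, so the tree has $h^{O(m)}$ nodes and targets in total. To list the targets of a child, list the lattice points of $\tilde p+\lambda HC$, test them by linear programming, and compute the range of the new coordinate above each. The new coordinates have absolute value $h^{O(m)}$, and all other steps are linear programs or lattice computations. The total time is $h^{O(m)}\le f(m)(N\Delta)^{O(1)}$.
\end{proof}

\section{An $O(\rho\log k)$-Approximation for Fair $k$-median in General Metrics}

\subsection{Hierarchically Separated Trees}

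Compute a constant-factor solution $F$ of the unconstrained $k$-median problem \citep{Arya04}, and move every client to its nearest center in $F$. This costs $O(OPT)$. Let $b_v\in\Z^l$ count the clients now at $v\in F$. Sending each optimal fair cluster to the point of $F$ nearest to its center gives a fair assignment to $F$. By the triangle inequality, its cost for the moved clients is $O(OPT)$.

\begin{lemma}[\citealp{FRT04}]
In polynomial time we can sample a rooted tree with leaf set $F$ and node labels $\lab(u)$ as follows. Leaves have label $0$, and the label of a child is at most half that of its parent. The label of the lowest common ancestor of $v$ and $v'$ is at least $dist(v,v')$, and its expectation is $O(\log k)\,dist(v,v')$.
\end{lemma}

We may assume that every internal node has at least two children. For a node $u$ other than the root, let $w_u$ be the label of its parent. Given vectors $x_v$ at the leaves, let $x_u$ be their sum below $u$, and define $b_u$ in the same way. A \emph{tree solution} consists of fair vectors $x_v$ with $\sum_vx_v=\sum_vb_v$. Its cost is
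\[
cost(x)=\sum_{u\ne\mathrm{root}}w_u\|x_u-b_u\|_1.
\]
A client that moves between two leaves contributes at most four times the label of their lowest common ancestor. So the optimal cost has expectation $O(\log k)OPT$. Conversely, matching surpluses with deficits of the same group from the leaves upward turns $x$ into a fair assignment of cost at most $cost(x)$. It therefore suffices to approximate the optimal tree solution within $O(\rho)$.

\subsection{Algorithm for Uniform Metrics}

\begin{lemma}\label{uniform}
Let at most $k$ vectors $b_v\in\Z^l_{\ge0}$ and a vector $T\in\Z^l_{\ge0}$ be given, with $\sum_v|b_v|\le n$ and $|T|\le n$. Let $\sigma$ be the minimum of $\sum_v\|x_v-b_v\|_1$ over fair vectors $x_v$ with sum $T$. If such vectors exist, then in randomized time $f(l)n^{O(1)}$ we can find such vectors with value at most $2l\sigma$.
\end{lemma}

\begin{proof}
Call $s\in\{0,\ldots,n\}$ \emph{admissible} if some fair vector has size $s$. The fair vectors of size $s$ are described by the integer bounds $\lceil\alpha_is\rceil\le x_i\le\lfloor\beta_is\rfloor$. For $I\subseteq[l]$, put
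\[
g_I(s)=\min\Big\{\sum_{i\in I}\lfloor\beta_is\rfloor,\ s-\sum_{i\notin I}\lceil\alpha_is\rceil\Big\}.
\]
Given admissible sizes $s_v$, there are fair vectors of these sizes with sum $T$ if and only if
\begin{equation}\label{hall}
\sum_vs_v=|T|\qquad\text{and}\qquad\sum_vg_I(s_v)\ge T(I)\quad\text{for all }I\subseteq[l].
\end{equation}
Necessity is clear. For sufficiency, subtract the lower bounds from all entries. The sets $I=[l]\setminus\{i\}$ show that the remaining demands of the groups are nonnegative. Then \eqref{hall} is the cut condition for the remaining bipartite flow problem, whose capacities are integers.

Let $d_v(s)$ be the $\ell_1$ distance from $b_v$ to the nearest fair vector of size $s$. For each $v$, form the set of options
\[
\big(s,\ d_v(s),\ (g_I(s))_{I\subseteq[l]}\big)\in\Z^{2+2^l},\qquad s\text{ admissible}.
\]
For each $I$, add $n$ slack sets $\{0,-e_I\}$, where $e_I$ is the unit vector of coordinate $I$. A selection with sum $(|T|,d,(T(I))_I)$ exists exactly when some sizes satisfy \eqref{hall} and $\sum_vd_v(s_v)=d$.

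The number $g_I(s)$ is within $l$ of $s\cdot\min\{\sum_{i\in I}\beta_i,\ 1-\sum_{i\notin I}\alpha_i\}$. Thus the matrix of options is the sum of a matrix of rank at most $2$ with entries $O(n)$ and a matrix with entries in $[-l,l]$. By multilinearity, all its minors are $O_l(n^2)$. Using Theorem~\ref{T3} with repetition, we find the least feasible $d\le2n$ and corresponding sizes $s_v$. Clearly $d\le\sigma$.

Let $z_v$ be a fair vector of size $s_v$ nearest to $b_v$. By min-cost flow, find fair vectors $x_v$ of sizes $s_v$ and sum $T$ that minimize $\sum_v\|x_v-z_v\|_1$. View $x-z$ as a flow between centers and groups, and decompose it into unit paths and cycles without cancellation. There are no cycles, since removing one would preserve all constraints and decrease the distance to $z$. The flow is conserved at the centers, so there are $\frac12\|T-\sum_vz_v\|_1$ paths, each with at most $2(l-1)$ edges. Finally, $\|T-\sum_vz_v\|_1\le\|T-\sum_vb_v\|_1+d\le2\sigma$. Hence $\sum_v\|x_v-b_v\|_1\le2(l-1)\sigma+d\le2l\sigma$.
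\end{proof}

\subsection{Algorithm on the Tree}

\subsubsection{Dynamic Programming States}

If all the vectors $b_v$ are fair, there is nothing to do. Otherwise, by trying powers of two, we may assume that we know a number $\Gamma$ between the optimal cost and twice that cost.

Contract every maximal subtree with label at most $\rho\Gamma/n$ to one of its leaves, and move its clients there. This costs at most $\rho\Gamma$. Since sums of fair vectors are fair, the contracted tree has a solution $x^*$ of cost at most $\Gamma$. All weights now exceed $\rho\Gamma/n$, so
\begin{equation}\label{few}
\sum_{v\text{ leaf}}\|x^*_v-b_v\|_1\le n/\rho.
\end{equation}
Put $\theta=l\cdot n/\rho^2$. The \emph{frontier} consists of the maximal nodes of the contracted tree with label at most $\Gamma/\theta$, where the new leaves have label $0$.

We keep an entry $DP[u,Q]$ for every node $u$ on or above the frontier and every $Q\in\Z^l$ with $\|Q\|_1\le\theta$. It describes fair vectors at the leaves below $u$ with sum $b_u+Q$. For a node above the frontier, we also keep entries $DP[u,i,Q]$ for the union of its first $i$ children.

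\subsubsection{Computing Table Entries}

For $u$ on the frontier, apply Lemma~\ref{uniform} to its leaves with $T=b_u+Q$, provided that $T\ge0$ and $|T|\le n$. If we obtain vectors $x_v$, set
\[
DP[u,Q]=2\lab(u)\sum_{v\text{ leaf below }u}\|x_v-b_v\|_1.
\]
Otherwise set $DP[u,Q]=\infty$. Since the weights decrease geometrically, this entry is an upper bound on the cost of $x$ strictly below $u$.

For a node $u$ above the frontier with children $u_1,\ldots,u_s$, put $DP[u,0,0]=0$ and $DP[u,0,Q]=\infty$ for $Q\ne0$. Then compute
\[
DP[u,i,Q]=\min_{Q'}\big\{DP[u,i-1,Q-Q']+DP[u_i,Q']+\lab(u)\|Q'\|_1\big\},
\]
and set $DP[u,Q]=DP[u,s,Q]$. Tracing back $DP[\mathrm{root},0]$ gives a tree solution whose cost is at most this entry.

\subsubsection{Analysis and Running Time}

\begin{proof}[Proof of Theorem~\ref{T1}]
The children of a node above the frontier have weight more than $\Gamma/\theta$, so $\sum_i\|x^*_{u_i}-b_{u_i}\|_1\le\theta$. Hence all vectors $Q$ induced by $x^*$ occur in the table. By Lemma~\ref{uniform} and \eqref{few},
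\[
DP[\mathrm{root},0]\le\Gamma+2\cdot\frac\Gamma\theta\cdot2l\cdot\frac n\rho=(1+4\rho)\Gamma.
\]
Together with the contraction, the cost is $O(\rho\Gamma)$. This gives the ratio $O(\rho\log k)$ with constant probability, and repetition makes the probability high. Every solution that is returned is exactly fair.

The table has $O(k)(2\theta+1)^l$ entries. Each takes either $O((2\theta+1)^l)$ steps or one call to Lemma~\ref{uniform}. We repeat each call $O(l\log(l\cdot n))$ times, so that all calls succeed with high probability. The total time is $f(l)(n/\rho^2)^{2l}n^{O(1)}$.
\end{proof}

\section{A Lower Bound for Fair $k$-median on a Line}

\subsection{Construction of the Instance}

In the \emph{vector subset sum} problem we are given $p$ vectors in $\{0,\ldots,B\}^{r-1}$ and a target, and we ask whether some subset sums to the target. Let $t=2(r-1)B$. Add $p$ zero vectors, and append a coordinate so that all $2p$ vectors $a_1,\ldots,a_{2p}$ have coordinate sum $t/2$. Extend the target to a vector $\tau$ with coordinate sum $pt/2$, and answer no if $\tau$ has a negative entry. The answer is now yes exactly when
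\begin{equation}\label{vss}
\text{some }J\subseteq[2p]\text{ has }|J|=p\text{ and }\sum_{g\in J}a_g\le\tau.
\end{equation}
Comparing coordinate sums shows that the inequality in \eqref{vss} must be an equality.

Let $k=2pt$, let $M\ge k^4$ be a multiple of $t$, and put $L=2^{r+1}M$. There are $l=r+4$ groups: three control groups named $0,+,-$, data groups $1,\ldots,r$, and an unconstrained filler group. All upper bounds are $1$. We choose the lower bounds so that a cluster of size $Mu$ must satisfy
\[
x_0\ge u,\qquad x_+\ge\frac ut-\frac u{tL},\qquad x_-\ge u-\frac ut,\qquad x_j\ge\frac u2+\frac u{2^{j+1}M}\quad(j\in[r]).
\]
For an integer $u\ge L$, let $X(u)$ be the vector of size $Mu$ with
\[
X_0=u,\qquad X_+=\lfloor u/t\rfloor,\qquad X_-=u-\lfloor u/t\rfloor,\qquad X_j=\Big\lceil\frac u2+\frac u{2^{j+1}M}\Big\rceil,
\]
and with all remaining clients in the filler group. It is fair if $u\bmod t\in\{0,1\}$.

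For $g\in[2p]$, \emph{block} $g$ consists of the $t$ points $2Mg+1,\ldots,2Mg+t$. These $k$ points are the facilities. Choose bits $\sigma_{v,j}$ so that exactly $t/2+a_{g,j}$ points $v$ of block $g$ have $\sigma_{v,j}=1$. Put
\[
u_v=L+M\Big(1+\sum_{j=1}^r\sigma_{v,j}2^j\Big),
\]
which is a multiple of $t$, and place the clients $X(u_v)$ at $v$. Finally, at the first point, relabel $p$ clients of group $+$ as group $-$, and relabel $\tau_j$ filler clients as group $j$ for each $j$. The size of the instance is $n\le2^{r+3}kM^2$.

Let $u$ be an integer with $|u-u_v|<M$. Then $L<u<2L$. Also $u/(2^jM)$ is not an integer, and its integer part $e$ is independent of $u$ and has the parity of $\sigma_{v,j}$. Hence $X_j(u)=\lfloor(u+e)/2\rfloor+1$, and
\begin{equation}\label{bit}
X_j(u)-X_j(u_v)=\frac{u-u_v}2+
\begin{cases}0&\text{if $u$ is even,}\\ \sigma_{v,j}-\frac12&\text{if $u$ is odd.}\end{cases}
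\end{equation}

\begin{lemma}\label{yes}
If \eqref{vss} holds, then $OPT=O(k^3M)$.
\end{lemma}

\begin{proof}
In each block of $J$, put $u'_v=u_v+1-t$ at one point and $u'_v=u_v+1$ at the others. Elsewhere put $u'_v=u_v$. The vectors $X(u'_v)$ are fair, and the size of each block is unchanged. By \eqref{bit}, a block $g\in J$ gains $a_{g,j}$ clients of group $j$ in place of filler clients. It also gains one client of group $-$ in place of one of group $+$. These changes add up to the relabeling, so the vectors $X(u'_v)$ use exactly the available clients.

Match clients first within points, then within blocks, and then across blocks. At most $O(ktM)$ clients move within blocks, each by at most $t$. At most $O(k)$ clients move across blocks, each by $O(kM)$.
\end{proof}

\begin{lemma}\label{no}
If some fair assignment costs less than $M^2$, then \eqref{vss} holds.
\end{lemma}

\begin{proof}
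Write the size of the cluster at $v$ as $Mu'_v$. Group $0$ is exactly a $1/M$ fraction of the population. So its lower bound is tight in every cluster, and $u'_v$ is an integer. Fewer than $M^2$ clients move, so $|u'_v-u_v|<M$.

The lower bounds give $x_++x_->u'_v-1$ in the cluster at $v$. These two groups together are also a $1/M$ fraction of the population, so $x_++x_-=u'_v$ in every cluster. Then $u'_v-2<tx_+\le u'_v$. It follows that $u'_v\bmod t\in\{0,1\}$ and $x_+=\lfloor u'_v/t\rfloor$.

Different blocks are at distance at least $M$, so fewer than $M$ clients change blocks. All cluster sizes are multiples of $M$, and therefore each block keeps its size. The $t$ residues in a block thus add up to a multiple of $t$, so they are all $0$ or all $1$. Let $J$ be the set of blocks with residues $1$.

Counting group $+$ gives $|J|=p$. Counting group $j$ and using \eqref{bit} gives
\[
\sum_vX_j(u_v)+\tau_j\ \ge\ \sum_vX_j(u'_v)\ =\ \sum_vX_j(u_v)+\sum_{g\in J}a_{g,j}.\qedhere
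\]
\end{proof}

\subsection{Analysis and Running Time}

\begin{proof}[Proof of Theorem~\ref{T2}]
If the constructed population is not fair, the answer is no by Lemma~\ref{yes}. Otherwise Lemmas~\ref{yes} and~\ref{no} give a gap of $\Omega(M/k^3)$, while $n^{1/2-\epsilon}\le(2^{r+3}k)^{1/2}M^{1-2\epsilon}$. Take $M=(2^rk)^{\lceil c_1/\epsilon\rceil}$ for a large absolute constant $c_1$. Then an $n^{1/2-\epsilon}$-approximation decides the vector subset sum instance, and $n=(2^rk)^{O(1/\epsilon)}$.

Assume ETH. By the sparsification lemma \citep{IPZ01} and the linear-size reduction of \citet{Sch78}, there is $c_0>0$ such that positive 1-in-3-SAT with at most $\nu$ variables and clauses cannot be solved in time $O(2^{c_0\nu})$. Fix $l$ and $\epsilon$, and let $r=l-4$. Divide the clauses evenly among $r-1$ coordinates, and give each clause one digit in base $4$. The vector of a variable has digit $1$ at the clauses that contain it, and the target has digit $1$ at every clause. No carries occur, so this is an equivalent instance of vector subset sum with $p\le\nu$ and $B=4^{\lceil\nu/(r-1)\rceil}$.

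For large $\nu$, the resulting clustering instance has size $n=2^{O(\nu/(\epsilon l))}$, with an absolute constant in the exponent. Since $c\epsilon l\ge1$, constructing it and running an algorithm of time $O(n^{c\epsilon l})$ takes time $2^{O(c\nu)}$. This is a contradiction when $c$ is a small enough absolute constant.
\end{proof}

\section{Conclusions}

Under ETH, the exponent needed to approximate the fair $k$-median problem within $n^{1/2-\epsilon}$ without violation is $\Theta(1+\epsilon l)$, and its dependence on the number of groups disappears at the ratio $\sqrt n$, up to lower-order factors. The algorithm at this threshold rests on Theorem~\ref{T3}, which makes no reference to clustering. It is not practical, since both $f$ and the degree of the polynomial are large. We do not know whether it can be derandomized, whether $f(l)$ can be made singly exponential, or whether the factor $\log k$ can be removed at the threshold.

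\begin{thebibliography}{99}

\bibitem[Arya et~al.(2004)]{Arya04}
V.~Arya, N.~Garg, R.~Khandekar, A.~Meyerson, K.~Munagala, and V.~Pandit. Local search heuristics for $k$-median and facility location problems. \emph{SIAM J. Comput.}, 2004.

\bibitem[Bandyapadhyay et~al.(2021)]{BFS21}
S.~Bandyapadhyay, F.~V. Fomin, and K.~Simonov. On coresets for fair clustering in metric and Euclidean spaces and their applications. In \emph{ICALP}, 2021.

\bibitem[Bandyapadhyay et~al.(2024)]{BCF24}
S.~Bandyapadhyay, E.~Chlamt\'a\v{c}, Z.~Friggstad, M.~Jamshidian, Y.~Makarychev, and A.~Vakilian. A polynomial-time approximation for pairwise fair $k$-median clustering. arXiv:2405.10378, 2024.

\bibitem[Bera et~al.(2019)]{Bera19}
S.~K. Bera, D.~Chakrabarty, N.~Flores, and M.~Negahbani. Fair algorithms for clustering. In \emph{NeurIPS}, 2019.

\bibitem[Bercea et~al.(2019)]{Bercea19}
I.~O. Bercea, M.~Gro\ss, S.~Khuller, A.~Kumar, C.~R\"osner, D.~R. Schmidt, and M.~Schmidt. On the cost of essentially fair clusterings. In \emph{APPROX/RANDOM}, 2019.

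\bibitem[Chierichetti et~al.(2017)]{CKLV17}
F.~Chierichetti, R.~Kumar, S.~Lattanzi, and S.~Vassilvitskii. Fair clustering through fairlets. In \emph{NeurIPS}, 2017.

\bibitem[Conlon et~al.(2023)]{CFP23}
D.~Conlon, J.~Fox, and H.~T. Pham. Homogeneous structures in subset sums and non-averaging sets. arXiv preprint, 2023.

\bibitem[Dai et~al.(2022)]{DMV22}
Z.~Dai, Y.~Makarychev, and A.~Vakilian. Fair representation clustering with several protected classes. In \emph{FAccT}, 2022. arXiv:2202.01391.

\bibitem[Eisenbrand and Weismantel(2020)]{EW20}
F.~Eisenbrand and R.~Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. \emph{ACM Trans. Algorithms}, 2020.

\bibitem[Ewald et~al.(1970)]{ELR70}
G.~Ewald, D.~G. Larman, and C.~A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika}, 1970.

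\bibitem[Fakcharoenphol et~al.(2004)]{FRT04}
J.~Fakcharoenphol, S.~Rao, and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J. Comput. Syst. Sci.}, 2004.

\bibitem[Hal\'asz(1977)]{Hal77}
G.~Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.}, 1977.

\bibitem[Impagliazzo et~al.(2001)]{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 2001.

\bibitem[Kannan and Lov\'asz(1988)]{KL88}
R.~Kannan and L.~Lov\'asz. Covering minima and lattice-point-free convex bodies. \emph{Ann. of Math.}, 1988.

\bibitem[Lenstra(1983)]{Len83}
H.~W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.}, 1983.

\bibitem[Macbeath(1952)]{Mac52}
A.~M. Macbeath. A theorem on non-homogeneous lattices. \emph{Ann. of Math.}, 1952.

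\bibitem[Mulmuley et~al.(1987)]{MVV87}
K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 1987.

\bibitem[Rohwedder and W\k{e}grzycki(2025)]{RW25}
L.~Rohwedder and K.~W\k{e}grzycki. Fine-grained equivalence for problems related to integer linear programming. In \emph{ITCS}, 2025.

\bibitem[Schaefer(1978)]{Sch78}
T.~J. Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.

\bibitem[Szemer\'edi and Vu(2006)]{SV06}
E.~Szemer\'edi and V.~Vu. Long arithmetic progressions in sumsets: thresholds and bounds. \emph{J. Amer. Math. Soc.}, 2006.

\bibitem[Vakilian(2026)]{Vak26}
A.~Vakilian. Tight approximations for pairwise fair clustering via scalar repair on tree embeddings. arXiv:2611.40409, 2026.

\bibitem[Wu et~al.(2022)]{WFW22}
D.~Wu, Q.~Feng, and J.~Wang. New approximation algorithms for fair $k$-median problem. arXiv preprint, February 2022.

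\end{thebibliography}

\end{document}
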